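\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\he}{\widehat{e}}
\newcommand{\bx}{\bar{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Ran}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Closed-loop Solvability of Linear Quadratic Stochastic Optimal Control Problems with Multiplicative Noise and Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
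This paper studies a linear quadratic stochastic optimal control problem in which the noise depends on the state and the control, and the controller sees only a noisy linear observation of the state. The system is homogeneous and time-invariant, and one component of the observation noise may also drive the state. Firstly, we give a condition on the system and the sensor, called neutrality, under which a linear feedback of the conditional mean is optimal for every standard cost. Its gain is that of the partial information problem and does not depend on the sensor. Secondly, we prove the converse: if neutrality fails, then for an open dense set of standard time-dependent weights there is no optimal closed-loop strategy, even in the weak sense. Thirdly, we reduce neutrality to rank conditions when there is one hidden Brownian motion or the system is observable. We also show that almost every problem with constant coefficients and constant positive definite weights fails to be weakly closed-loop solvable. Finally, examples show that open-loop solvability does not imply weak closed-loop solvability, and that new neutral systems appear when there are two hidden Brownian motions.
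\end{abstract}
\begin{keyword}
Closed-loop solvability; Weak closed-loop solvability; Partial observation; Multiplicative noise; Separation principle; Riccati equation.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Linear quadratic stochastic optimal control (LQSOC) with state- and control-dependent noise goes back to Wonham \cite{WonhamRiccati}. For a fully observed state, Sun et al. \cite{SLY} separated open-loop from closed-loop solvability, and Wang et al. \cite{WSY} introduced weak closed-loop strategies, whose gains may be singular at the terminal time. Li, Wang, Xiong and Zhang \cite{LWXZ} carried these notions over to a controller who sees one of the two Brownian motions that drive the state. For standard weights, their optimal control is a feedback of the conditional mean, with a gain computed from a Lyapunov equation and a Riccati equation. They close by asking what happens when the controller sees a noisy observation of the state.

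For additive noise the answer is the separation principle; see Wonham \cite{WonhamSep}, Georgiou and Lindquist \cite{GL}, and Sun and Xiong \cite{SX}. With multiplicative noise, the control changes the size of the hidden noise, and hence what the sensor reveals. Bar-Shalom and Tse \cite{BT} related this kind of dual effect to the failure of certainty equivalence in discrete time. Derpich and Y\"uksel \cite{DY} later gave a counterexample to the necessity part of that theorem. Hijab \cite{Hijab} identified the systems for which certainty equivalence holds in an adaptive regulator problem, and Sattar et al. \cite{Sattar} showed that separation can fail for discrete-time bilinear observations. To our knowledge, no necessary and sufficient condition is known for It\^o systems with multiplicative noise. The usual test, that the error covariance be independent of the control, is not such a condition, since the model of \cite{LWXZ} violates it.

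This leads to the following question: \textit{For which systems and sensors is a linear feedback of the conditional mean optimal, whatever the standard cost?}

Let $W_1=(W_{11},\dots,W_{1d})^\top$ and $V$ be independent standard Brownian motions of dimensions $d$ and $k$, and let $W_2$ be the first component of $V$. On $[s,T]$ consider the state and observation equations
\begin{equation}\label{system}
\begin{cases}
dx=(Ax+Bu)dt+\displaystyle\sum_{i=1}^d(C_{1i}x+D_{1i}u)dW_{1i}+(C_2x+D_2u)dW_2,& x(s)=x_0,\\
dY=Hx\,dt+dV,& Y(s)=0,
\end{cases}
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and all matrices are constant. We write $H_j$ for the rows of $H$ and $h=H_1$. If $C_2=0$ and $D_2=0$, the observation noise is independent of the state noise. If $h=0$, the controller sees $W_2$ together with a further sensor. The case $H=0$, $d=k=1$ is the homogeneous time-invariant model of \cite{LWXZ}. Additive noise can be included by adjoining a constant state coordinate; a strategy must then work for every value of that coordinate.

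An \emph{admissible control} consists of a filtered probability space on which $W=(W_1,V)$ is an $\mathbb F$-Brownian motion, and two square-integrable $\mathbb F$-progressive processes $u$ and $a$. Both must be progressive for the augmented filtration $\mathbb G=\{\cG_t\}$ generated by $Y-\int_s^\cdot a\,dr$. The offset $a$ lets the controller subtract a known signal from the sensor. The choice $a=0$ gives the controls adapted to their own observation, as in \cite{SX}. The cost functional is
\begin{equation}\label{cost}
J(s,x_0;u)=\E\int_s^T\big(x^\top Qx+2u^\top Sx+u^\top Ru\big)dt+\E\big[x(T)^\top Gx(T)\big].
\end{equation}

\noindent\textbf{Problem (O)} For $(s,x_0)\in[0,T)\times\R^n$, minimize $J(s,x_0;u)$ over all admissible controls.

\medskip
There are two difficulties. The filter is in general infinite-dimensional, and $\mathbb G$ depends on the control, so that the problem has no Hilbert space structure. We deal with both by expanding the filter for small initial states. The main contributions are as follows.
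\begin{itemize}
\item We define \emph{neutrality} of \eqref{system} (Definition \ref{def:neutral}) and prove a dichotomy (Theorems \ref{thm:suff} and \ref{thm:main}). For a neutral system, every standard problem is solved by the gain of \cite{LWXZ} applied to the true conditional mean. For every other system, weak closed-loop solvability fails on an open dense set of standard time-dependent weights.
\item Neutrality consists of two rank conditions and one condition on the uncontrolled observation. If $d=1$ or the system is observable, it reduces to rank conditions alone (Theorem \ref{thm:rank}). In these cases it says that either the sensor is blind to the hidden noise, as in \cite{LWXZ}, or only observed noise multiplies the controlled part of the state.
\item For a class of systems with uncontrolled diffusion we obtain the obstruction for a single given cost. It follows that almost every problem with constant coefficients and constant positive definite weights fails to be weakly closed-loop solvable (Theorem \ref{thm:fixed}).
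\end{itemize}

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:suff} proves the positive results, and Section \ref{sec:nec} proves the converse and the explicit criteria. Section \ref{sec:ex} contains examples, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\langle M,N\rangle=\operatorname{tr}(M^\top N)$, $|v|_K^2=v^\top Kv$, and $y\odot z=yz^\top+zy^\top$. Note that $y\odot z=0$ only if $y=0$ or $z=0$. A \emph{step control} is a deterministic piecewise constant control. We put
\[
\cL M=A^\top M+MA+C_2^\top MC_2,\qquad \cL^*M=AM+MA^\top+C_2MC_2^\top .
\]
The letter $c$ denotes a constant that may change from line to line. Unless stated otherwise, the following assumption is in force.

\begin{assum}\label{ass}
The weights are \emph{standard}: $Q,S,R$ are bounded measurable deterministic functions, $Q,R,G$ are symmetric, $G\ge0$, $R\ge\delta I$ for some $\delta>0$, and $Q-S^\top R^{-1}S\ge0$.
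\end{assum}

Let $\mathcal W$ be the set of standard weights, with the essential supremum norm. For such weights $J\ge\delta\E\int_s^T|u+R^{-1}Sx|^2dt$. The usual estimate for linear equations therefore gives, for every square-integrable $\mathbb F$-progressive $u$,
\begin{equation}\label{coercive}
\sup_t\E|x(t)|^2+\E\int_s^T|u|^2dt\le c\big(|x_0|^2+J(s,x_0;u)\big).
\end{equation}
For an admissible control, let $\pi_t$, $\hx(t)$ and $\Sigma(t)$ be the conditional law, mean and covariance of $x(t)$ given $\cG_t$. The next two definitions adapt those of \cite{LWXZ}.

\begin{defn}
Problem (O) is \emph{open-loop solvable} if it has an optimal admissible control for every $(s,x_0)$.
\end{defn}

\begin{defn}
A \emph{closed-loop strategy} on $[s,T]$ is a pair $(\varTheta,\varLambda)$, where $\varTheta\in L^2(s,T;\R^{m\times n})$ is deterministic and $\varLambda$ is a nonanticipative functional of the observation path. For a \emph{weak} closed-loop strategy we only require $\varTheta\in L^2(s,T';\R^{m\times n})$ for all $T'<T$. The strategy is \emph{optimal} if, for every $x_0$, some optimal admissible control satisfies $u=\varTheta\hx+\varLambda(\cdot,Y)$. Problem (O) is \emph{(weakly) closed-loop solvable on $[s,T]$} if such a strategy exists. It is \emph{(weakly) closed-loop solvable} if this holds for every $s\in[0,T)$.
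\end{defn}

We use the two equations of \cite{LWXZ}:
\begin{align}
&\dot P^1+\cL P^1+\sum_iC_{1i}^\top P^1C_{1i}+Q=0,&&P^1(T)=G,\label{P1}\\
&\dot P^2+\cL P^2+\sum_iC_{1i}^\top P^1C_{1i}+Q-\varTheta^{*\top}K\varTheta^*=0,&&P^2(T)=G,\label{P2}
\end{align}
where
\begin{equation}\label{gain}
\begin{split}
K&=R+\sum_iD_{1i}^\top P^1D_{1i}+D_2^\top P^2D_2,\\
\varTheta^*&=-K^{-1}\Big(B^\top P^2+\sum_iD_{1i}^\top P^1C_{1i}+D_2^\top P^2C_2+S\Big).
\end{split}
\end{equation}
We have $P^1\ge0$, so \eqref{P2} is the Riccati equation of $(A,B,C_2,D_2)$ with standard weights. It has a unique solution $P^2\ge0$ \cite[Chapter 6, Theorem 7.2]{YZ}. Since $K\ge\delta I$, this solution depends continuously on the weights. Subtracting the equations gives
\begin{equation}\label{Delta}
\Delta(t):=P^1(t)-P^2(t)=\int_t^Te^{(r-t)\cL}\big[\varTheta^{*\top}K\varTheta^*(r)\big]dr\ge0 .
\end{equation}

We also use two classical facts.

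\medskip\noindent\textbf{(F1)} (\cite{FKK}, \cite[Chapter 8]{LS}.) The innovation $\nu=Y-\int_s^\cdot H\hx\,dr$ is a $\mathbb G$-Brownian motion. Let $L_v$ be the generator of the state under the constant control $v$. For polynomials $\varphi$,
\begin{equation}\label{FKK}
d\pi(\varphi)=\pi(L_u\varphi)dt+\sum_j\Big[\pi(\varphi H_jx)-\pi(\varphi)H_j\hx+\delta_{j1}\pi\big(\nabla\varphi^\top(C_2x+D_2u)\big)\Big]d\nu_j .
\end{equation}
All moments involved are finite up to the $\mathbb G$-stopping time at which $\int(|u|^2+|a|^2)dt$ reaches a given level. In particular,
\begin{equation}\label{filter}
d\hx=(A\hx+Bu)dt+(C_2\hx+D_2u)d\nu_1+\Sigma H^\top d\nu .
\end{equation}

\noindent\textbf{(F2)} (\cite[Chapter 7]{LS}.) If $dz=\gamma\,dt+dw$, where $w$ is a Brownian motion, $\gamma$ is adapted and $\int|\gamma|^2dt<\infty$ a.s., then the law of $z$ is absolutely continuous with respect to Wiener measure. If $\gamma$ is a nonanticipative functional of $z$, the density is $\exp(\int\gamma^\top dz-\frac12\int|\gamma|^2dt)$ on $\{\int|\gamma|^2dt<\infty\}$ and zero elsewhere.

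\medskip
The first lemma measures how far Problem (O) is from the partial information problem. For $H=0$ it is the completion of squares in \cite[Theorem 1]{LWXZ}.

\begin{lemma}\label{lem:id}
Put $\psi=(C_2\hx+D_2u)\odot\Sigma h^\top+\Sigma H^\top H\Sigma$. For every admissible control,
\begin{equation}\label{id}
J(s,x_0;u)=x_0^\top P^2(s)x_0+\E\int_s^T\Big(|u-\varTheta^*\hx|_K^2-\langle\Delta,\psi\rangle\Big)dt .
\end{equation}
This also holds for bounded indefinite weights if \eqref{P2} has a solution with $K$ uniformly positive definite.
\end{lemma}

\begin{proof}
Put $R_1=K+D_2^\top\Delta D_2$ and $S_1=-K\varTheta^*+B^\top\Delta+D_2^\top\Delta C_2$. It\^o's formula for $x^\top P^1x$ and conditioning on $\cG_t$ give
\[
J=x_0^\top P^1(s)x_0+\E\int_s^T\big(|u|_{R_1}^2+2u^\top S_1\hx\big)dt .
\]
The martingale part of $\hx$ is square-integrable. Apply It\^o's formula to $\hx^\top\Delta\hx$ on $[s,T']$, using \eqref{filter}, and subtract. This yields
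\begin{equation}\label{id2}
\begin{split}
J={}&x_0^\top P^2(s)x_0+\E\int_s^{T'}\Big(|u-\varTheta^*\hx|_K^2-\langle\Delta,\psi\rangle\Big)dt\\
&+\E\big[\hx^\top\Delta\hx(T')\big]+\E\int_{T'}^T\big(|u|_{R_1}^2+2u^\top S_1\hx\big)dt .
\end{split}
\end{equation}
Now take $T'=T$.
\end{proof}

Next we split the state as $x=\bx+e$, where $\bx(s)=x_0$, $e(s)=0$ and
\begin{equation}\label{split}
\begin{split}
d\bx&=(A\bx+Bu)dt+(C_2\bx+D_2u)dW_2,\\
de&=Ae\,dt+C_2e\,dW_2+\sum_i(C_{1i}e+\eta_i)dW_{1i},\qquad \eta_i=C_{1i}\bx+D_{1i}u .
\end{split}
\end{equation}
A superscript $\circ$ refers to the initial state $x_0$ and zero control. A superscript $u$ refers to zero initial state and the control $u$. Thus $x=x^\circ+\bx^u+e^u$. The uncontrolled observation is $Y^\circ$, and $\mathbb G^\circ$ is its filtration. We define three subspaces of $\R^n$:
\begin{itemize}
\item $\cR$ is the smallest subspace that contains $\Ran B+\Ran D_2$ and is invariant under $A,C_2$;
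\item $\cE$ is the smallest subspace that contains all $\Ran C_{1i}+\Ran D_{1i}$ and is invariant under $A,C_2,C_{1i}$;
\item $\cE_c\subseteq\cE$ is the smallest subspace that contains all $C_{1i}\cR+\Ran D_{1i}$ and is invariant under $A,C_2,C_{1i}$.
\end{itemize}

\begin{lemma}\label{lem:span}
We have $\bx^u\in\cR$, $e\in\cE$ and $e^u\in\cE_c$. For step controls, $\E[e(t)|V]=0$. If a row vector $y$ satisfies $ye\equiv0$ for all $x_0$ and all step controls, then $y\cE=0$. If $ye^u\equiv0$ for all step controls, then $y\cE_c=0$.
\end{lemma}

\begin{proof}
The inclusions follow from \eqref{split}. For a step control, $\E[e|V]$ solves a homogeneous linear equation with zero initial value, so it vanishes. If $ye\equiv0$, every coefficient of $d(ye)$ vanishes. Hence $yAe=yC_2e=0$ and $y(C_{1i}e+\eta_i)=0$. Conditioning on $V$ gives $y\eta_i=0$, and so $yC_{1i}e=0$. Thus the set of such $y$ is stable under right multiplication by $A,C_2,C_{1i}$. Changing the current value of $u$ gives $yD_{1i}=0$. Hence $yC_{1i}$ annihilates all values of $\bx$, or of $\bx^u$ in the second case. The former span $\R^n$. The latter span $\cR$, by the same argument applied to the first equation of \eqref{split}.
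\end{proof}

\begin{defn}\label{def:neutral}
System \eqref{system} is \emph{neutral} if the following conditions hold.
\begin{itemize}
\item[(N1)] Either $h\cE=0$, or $D_2=0$ and $C_2\cR=0$.
\item[(N2)] $H\cE_c=0$.
\item[(N3)] With $s=0$, we have $\E[e^u(t)|\cG_t^\circ]=0$ for all $x_0$, all $t\le T$ and all step controls $u$.
\end{itemize}
\end{defn}

The process $e^u$ is the part of the response to the control that hidden noise creates. Condition (N2) says that it does not reach the sensor, and (N3) says that the sensor does not help to predict it. Condition (N1) says that $W_2$ can be recovered from the observation if it multiplies the response to the control.

\section{Open-loop and closed-loop solvabilities}\label{sec:suff}
Under (N1) and (N2), the controller can remove its own effect from the observation. This is the classical step in proofs of the separation principle \cite{WonhamSep,GL}.

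\begin{lemma}\label{lem:red}
Let $u$ be admissible.

(i) Under (N1), $\bx^u$ is $\mathbb G$-adapted and solves its equation with $\nu_1$ in place of $W_2$. Moreover, $\Sigma h^\top\equiv0$ or $C_2\bx^u+D_2u\equiv0$.

(ii) Under (N1) and (N2), $\cG_t^\circ\subseteq\cG_t$, and $W|_{[s,t]}$ is conditionally independent of $\cG_t$ given $\cG_t^\circ$. Every square-integrable $\mathbb G^\circ$-progressive process is an admissible control with $\mathbb G=\mathbb G^\circ$.
\end{lemma}

\begin{proof}
(i) If $h\cE=0$, then $hx=h\bx$, and so
\[
d\bx=(A\bx+Bu)dt+(C_2\bx+D_2u)(dY_1-h\bx\,dt).
\]
This equation is locally Lipschitz in $\bx$ and has $\mathbb G$-adapted data. Hence $\bx$ and $W_2$ are $\mathbb G$-adapted, $\nu_1=W_2$, and $\Sigma h^\top=0$. In the other case of (N1), $C_2\bx^u+D_2u=0$ and $\bx^u(t)=\int_s^te^{A(t-r)}Bu\,dr$.

(ii) By (N2), $Y^\circ=Y-\int H\bx^udr$, which is $\mathbb G$-adapted. Put $\widetilde Y=Y-\int a\,dr$. Then $Y^\circ=\mathcal T\widetilde Y$, where $\mathcal Ty=y-\int b(r,y)dr$ and $b$ is a nonanticipative functional with $b(\cdot,\widetilde Y)=H\bx^u-a$. Substituting $dW_2=dY_1^\circ-hx^\circ dt$ in the equation of $x^\circ$ shows that $Hx^\circ=\alpha(\cdot,W_1,Y^\circ)$ with $\alpha$ nonanticipative. In particular, $V$ is a nonanticipative functional of $(W_1,Y^\circ)$.

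Let $\varrho(w,y)$ be the density of $(W_1,Y^\circ)$ on $[s,t]$ given by (F2). The drift of $\widetilde Y$ is $\alpha(\cdot,w,\mathcal Ty)+b(\cdot,y)$. On the set $\{\int|b|^2dr<\infty\}$, which carries the law of $\widetilde Y$, the density of $(W_1,\widetilde Y)$ is therefore
\[
\exp\Big(\int_s^tb^\top dy-\frac12\int_s^t|b|^2dr\Big)\varrho(w,\mathcal Ty).
\]
The second factor is well defined, since by (F2) the map $\mathcal T$ sends Wiener measure on this set to an absolutely continuous measure. So the conditional law of $W_1$ given $\cG_t$ has density proportional to $\varrho(\cdot,Y^\circ)$. This proves the conditional independence.

Finally, let $u$ be $\mathbb G^\circ$-progressive. The proof of (i) for the zero control shows that $\bx^u$ is $\mathbb G^\circ$-adapted. Take $a=H\bx^u$.
\end{proof}

Assume (N1) and (N2), and put $\he^u=\E[e^u|\cG_t]$ and $\Gamma^u=\operatorname{Cov}(e^u,Hx^\circ|\cG_t)$. Lemma \ref{lem:red} shows that $\nu=\nu^\circ$ and
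\begin{equation}\label{struct}
\hx=\hx^\circ+\bx^u+\he^u,\qquad \Sigma H^\top=\Sigma^\circ H^\top+\Gamma^u,\qquad \psi=C_2(\hx^\circ+\he^u)\odot\Sigma h^\top+\Sigma H^\top H\Sigma .
\end{equation}
By \eqref{filter},
\begin{equation}\label{ehat}
d\he^u=A\he^udt+C_2\he^ud\nu_1+\Gamma^ud\nu,\qquad\he^u(s)=0 .
\end{equation}

\begin{theorem}\label{thm:open}
Under Assumption \ref{ass}, (N1) and (N2), Problem (O) is open-loop solvable. Every optimal control is equal to the unique minimizer of $J$ among square-integrable $\mathbb G^\circ$-progressive processes.
\end{theorem}

\begin{proof}
Let $u$ be admissible and put $\bar u(t)=\E[u(t)|\cG_t^\circ]$. By Lemma \ref{lem:red}(ii), $\bar u(t)=\E[u(t)|W]$. Conditioning the state equation on $W$ shows that $\E[x|W]$ is the state driven by $\bar u$. By orthogonality and \eqref{coercive},
\[
J(s,x_0;u)=J(s,x_0;\bar u)+J(s,0;u-\bar u)\ge J(s,x_0;\bar u)+c^{-1}\E\int_s^T|u-\bar u|^2dt .
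\]
On the Hilbert space of $\mathbb G^\circ$-progressive controls, $J$ is a continuous and uniformly convex quadratic functional. It therefore has a unique minimizer.
\end{proof}

\begin{theorem}\label{thm:suff}
Let system \eqref{system} be neutral. Then Problem (O) is closed-loop solvable for all standard weights. The strategy $(\varTheta^*,0)$ is optimal, and the optimal cost is
\[
x_0^\top P^2(s)x_0-\E\int_s^T\langle\Delta,\psi^\circ\rangle dt .
\]
The same holds for bounded indefinite weights if \eqref{P2} has a solution with $K$ uniformly positive definite.
\end{theorem}

\begin{proof}
Fix an admissible control and its filtration $\mathbb G$. For a step control $v$, condition (N3), time invariance and Lemma \ref{lem:red}(ii) give $\E[e^v(t)|\cG_t]=0$. If $v$ vanishes before $r$ and $\chi$ is a bounded $\cG_r$-measurable scalar, then $e^{\chi v}=\chi e^v$. Such controls span a dense subspace of the square-integrable $\mathbb G$-progressive processes. Hence $\he^u=0$. By \eqref{ehat}, $\Gamma^u=0$, and by \eqref{struct}, $\psi=\psi^\circ$.

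By \eqref{id}, it remains to find an admissible control with $u=\varTheta^*\hx$. Substitute $u=\varTheta^*(\hx^\circ+\bx^u)$ in the equation of $\bx^u$, written with $\nu_1^\circ$. The result is a linear equation with a unique square-integrable $\mathbb G^\circ$-adapted solution. The corresponding control is admissible by Lemma \ref{lem:red}(ii).
\end{proof}

\section{Weak closed-loop solvabilities}\label{sec:nec}
This section proves the converse of Theorem \ref{thm:suff}. We first show that $\varTheta^*$ is the only possible optimal gain, and derive a first-order condition for its optimality. We then vary the weights to turn this condition into one on the system alone.

\subsection{Expansion for small initial states}
Let $\cP$ be the algebra of real polynomials in the symbols $\mu_\alpha$, $\alpha\in\mathbb N^n\setminus\{0\}$, where $\mu_\alpha$ has \emph{order} $|\alpha|$. The order of a monomial is the sum of the orders of its factors. We evaluate $f\in\cP$ at a probability measure by substituting its moments. Put $\mu(1)=1$ and $\mu(x^\alpha)=\mu_\alpha$, and extend $\mu$ linearly. The entries of $\hx=\mu(x)$ and $\Sigma=\mu(xx^\top)-\hx\hx^\top$ then belong to $\cP$. So do those of $\psi_v$, the matrix $\psi$ with $u=v\in\R^m$.

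Let $X_v^j$ be the derivation of $\cP$ for which $X_v^j\mu(\varphi)$ is the coefficient of $d\nu_j$ in \eqref{FKK}, with $(\mu,v)$ in place of $(\pi,u)$. Put
\[
\cA_vf=\sum_\alpha\frac{\partial f}{\partial\mu_\alpha}\,\mu(L_vx^\alpha)+\frac12\sum_{j,\alpha,\alpha'}\frac{\partial^2f}{\partial\mu_\alpha\partial\mu_{\alpha'}}\,X_v^j\mu_\alpha\,X_v^j\mu_{\alpha'} .
\]
It\^o's formula reads $df(\pi)=\cA_uf\,dt+\sum_jX_u^jf\,d\nu_j$. We give $v$ order one. These operators then never lower the order, and their order-preserving parts are obtained by setting $H=0$.

A \emph{test policy} is a triple $\bp=(\varTheta,\theta,\beta)$ of bounded measurable deterministic functions with values in $\R^{m\times n}\times\R^m\times\R^k$. For $\xi\in\R^n$ and $0<\epsilon\le1$, it stands for
\[
x_0=\epsilon\xi,\qquad u=\varTheta\hx+\theta\zeta,\qquad d\zeta=\zeta\beta^\top d\nu,\quad\zeta(s)=\epsilon .
\]
We give $\zeta$ order one. The generator of the policy acts on $\cP[\zeta]$ by
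\[
\cA^{\bp}(\zeta^lf)=\zeta^l\Big[\cA_vf+l\sum_j\beta_jX_v^jf+\tfrac12l(l-1)|\beta|^2f\Big]_{v=\varTheta\hx+\theta\zeta},\qquad f\in\cP .
\]
The \emph{formal expectation} $\mathbf E_t^{\bp}$ is the linear map from $\cP[\zeta]$ to formal power series in $\epsilon$ that sends monomials of order $l$ to multiples of $\epsilon^l$ and satisfies
\begin{equation}\label{formal}
\mathbf E_t^{\bp}[f]=f(\delta_{\epsilon\xi},\epsilon)+\int_s^t\mathbf E_r^{\bp}\big[\cA^{\bp(r)}f\big]dr .
\end{equation}
Here $\delta_z$ is the point mass at $z$. Modulo $\epsilon^{M+1}$, this is a finite linear system for the monomials of order at most $M$. Its coefficients are polynomial in $\bp(r)$. Hence it has a unique solution, which is an entire function of $\bp\in L^\infty$.

If $H=0$, then \eqref{formal} is the exact equation for the expectations. In general, for $f$ homogeneous of order $l$, the coefficient of $\epsilon^l$ in $\mathbf E_t^{\bp}[f]$ is the one computed with $H=0$.

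We do not need to solve the closed loop of a test policy. Given $M$, its \emph{sampled control} is
\[
u(t)=\varTheta(t)\hx(t_i)+\theta(t)\zeta(t_i),\qquad t\in(t_i,t_{i+1}],
\]
on a grid of mesh at most $\epsilon^{2M+2}$. It is constructed one interval at a time, and is admissible with $a=0$.

\begin{lemma}\label{lem:exp}
(i) Suppose that an admissible control satisfies $u=\varTheta\hx$ on $[s,T']$, where $\varTheta$ is deterministic and square-integrable. Then $\sup_{t\le T'}\E|x(t)|^p\le c_p|x_0|^p$ for all $p\ge2$.

(ii) Let $f_v\in\cP[\zeta,v]$. For the sampled control, $\E f_{u(t)}(\pi_t,\zeta(t))$ agrees with $\mathbf E_t^{\bp}[f_{\varTheta\hx+\theta\zeta}]$ up to $O(\epsilon^{M+1})$, uniformly in $t$ and for $\bp$ in bounded sets. If $\theta=0$, the same holds for every admissible control with $u=\varTheta\hx$.
\end{lemma}

\begin{proof}
(i) Let $\tau$ be the first time at which $|\hx|\ge N$. The stopped state has moments of all orders. Since $\{r<\tau\}\in\cG_r$, Jensen's inequality gives $\E[|\hx(r)|^p\mathbf 1_{r<\tau}]\le\E|x(r\wedge\tau)|^p$. By It\^o's formula and Young's inequality,
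\[
\E|x(t\wedge\tau)|^p\le|x_0|^p+c\int_s^t(1+|\varTheta|^2)\,\E|x(r\wedge\tau)|^pdr .
\]
Apply Gronwall's inequality and let $N\to\infty$.

(ii) For the sampled control, all moments are finite by induction over the grid. The same Gronwall argument shows that $x(t)$, $\zeta(t)$ and $u(t)$ are $O(\epsilon)$ in every $L^p$. By \eqref{filter} and the choice of mesh, $u-\varTheta\hx-\theta\zeta=O(\epsilon^{M+1})$ in every $L^p$. By the inequalities of H\"older and Jensen, a monomial of order $l$ is $O(\epsilon^l)$ in every $L^p$. Hence the expectations of the monomials of order at most $M$ satisfy the truncated system \eqref{formal} with an error $O(\epsilon^{M+1})$. Gronwall's inequality gives the claim. For $u=\varTheta\hx$, take the moment bounds from (i).
\end{proof}

\begin{proposition}\label{prop:only}
If $(\varTheta,\varLambda)$ is an optimal weak closed-loop strategy on $[s,T]$, then $\varTheta=\varTheta^*$ a.e., and $\varLambda(\cdot,Y)=0$ for every admissible control.
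\end{proposition}

\begin{proof}
For $x_0=0$, the only optimal control is zero, by \eqref{coercive}. Thus $\varLambda(\cdot,V)=0$, and (F2) gives the claim about $\varLambda$.

Let $u=\varTheta\hx$ be optimal for $x_0=\epsilon\xi$. Comparison with the sampled control of $(\varTheta^*,0,0)$, for $M=2$, gives $J\le\epsilon^2\xi^\top P^2(s)\xi+O(\epsilon^3)$. Fix $T'<T$ and use \eqref{id2}. Lemma \ref{lem:exp}(i) gives $\E\int_s^{T'}|\psi|dt=O(\epsilon^3)$. The term containing $\Delta(T')$ is nonnegative. Since $R_1\ge\delta I$, estimate \eqref{coercive} shows that the last term is at least $-c(T-T')\epsilon^2$, with $c$ independent of $T'$.

Moreover, $\E\hx(t)=\epsilon\Phi(t)\xi$, where $\Phi$ is the fundamental matrix of $A+B\varTheta$. Divide by $\epsilon^2$, apply Jensen's inequality and let $\epsilon\to0$. We obtain
\[
\int_s^{T'}|(\varTheta-\varTheta^*)\Phi\xi|_K^2dt\le c(T-T').
\]
Let $T'\to T$. Since $\xi$ is arbitrary and $\Phi(t)$ is invertible for $t<T$, we get $\varTheta=\varTheta^*$.
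\end{proof}

The first variation of $\psi$ along a linear feedback is the formal series
\[
\Psi(t;\varTheta,\theta,\beta)=\frac{d}{d\lambda}\Big|_{\lambda=0}\mathbf E_t^{(\varTheta,\lambda\theta,\beta)}\big[\psi_{\varTheta\hx+\lambda\theta\zeta}\big].
\]

\begin{proposition}\label{prop:first}
If Problem (O) is weakly closed-loop solvable on $[s,T]$, then for all $\xi,\theta,\beta$,
\begin{equation}\label{first}
\int_s^T\big\langle\Delta(t),\Psi(t;\varTheta^*,\theta,\beta)\big\rangle dt=0
\end{equation}
as a formal power series.
\end{proposition}

\begin{proof}
Write
\[
\int_s^T\big\langle\Delta,\mathbf E_t^{(\varTheta^*,\lambda\theta,\beta)}[\psi_{\varTheta^*\hx+\lambda\theta\zeta}]\big\rangle dt=\sum_{j\ge3}\kappa_j(\lambda)\epsilon^j .
\]
Suppose that $l$ is the least index with $\kappa_l'(0)\ne0$, and take $M=2l$. By Proposition \ref{prop:only}, some optimal control satisfies $u=\varTheta^*\hx$. By Lemmas \ref{lem:id} and \ref{lem:exp}, the cost of the sampled control of $(\varTheta^*,\lambda\theta,\beta)$ minus the optimal cost equals
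\[
O(\lambda^2\epsilon^2)-\sum_{j=3}^{2l}\big(\kappa_j(\lambda)-\kappa_j(0)\big)\epsilon^j+O(\epsilon^{2l+1}),
\]
uniformly for $|\lambda|\le1$. For $\lambda=\epsilon^l\operatorname{sgn}\kappa_l'(0)$ this is $-|\kappa_l'(0)|\epsilon^{2l}+O(\epsilon^{2l+1})$. It is negative for small $\epsilon$, a contradiction.
\end{proof}

\subsection{Necessity of neutrality}
In this subsection $s=0$. A map $\varTheta\mapsto Z(\cdot;\varTheta)$ is \emph{causal} if, for each $r$, the restriction of $Z$ to $[0,r]$ depends only on that of $\varTheta$.

\begin{lemma}\label{lem:weights}
Let $Z:L^\infty(0,T;\R^{m\times n})\to L^1(0,T;\mathbb S^n)$ be real analytic, causal and not identically zero. Then the weights for which $\int_0^T\langle\Delta,Z(t;\varTheta^*)\rangle dt=0$ form a closed nowhere dense subset of $\mathcal W$.
\end{lemma}

\begin{proof}
The set is closed by continuous dependence on the weights. Suppose that it has an interior point, which we may take to be uniformly positive definite. Keep its $Q$ and $G$, and hence $P^1$, fixed. For any pair $(\varTheta,K)$ close to the pair given by \eqref{gain}, define $\Delta$ by the integral in \eqref{Delta}, put $P^2=P^1-\Delta$, and solve \eqref{gain} for $R$ and $S$. The new weights are standard and close to the old ones, and $P^2$ solves their equation \eqref{P2}. By Fubini's theorem,
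\[
\int_0^T\big\langle K,\varTheta N\varTheta^\top\big\rangle dr=0,\qquad\text{where } N(r)=\int_0^re^{(r-t)\cL^*}Z(t;\varTheta)dt .
\]
This holds on an open set of pairs $(\varTheta,K)$. By analyticity it holds for all bounded $\varTheta$ and all bounded symmetric $K$. Hence $\varTheta N\varTheta^\top=0$ a.e.

Now replace $\varTheta$ on $(r,T]$ by a constant matrix $F$. This does not change $N(r)$, and $N$ is continuous. So $FN(r)F^\top=0$ for every $F$. Thus $N=0$ and $Z=0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:N12}
If $\Psi(\cdot;\varTheta,\theta,\beta)=0$ for all $\xi$ and all test policies, then (N1) and (N2) hold.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We show that for every step function $\theta$,
\begin{equation}\label{nodual}
\mathbf E_t^{(0,\theta,0)}[\psi_{\theta\zeta}]=\mathbf E_t^{(0,0,0)}[\psi_0].
\end{equation}
The hypothesis concerns only first variations along linear feedbacks. We pass to open-loop controls by an argument in the spirit of nonlinear observability \cite{HK}.

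For a constant matrix $F$, put $\cA^Ff=(\cA_vf)|_{v=F\hx}$ and $X^{F,j}f=(X_v^jf)|_{v=F\hx}$. A \emph{word} is a finite, possibly empty, product of such operators, with a separate $F$ in each factor. Its degree counts $2$ for each $\cA$ and $1$ for each $X$. Let
\[
\cI=\big\{f\in\cP:\ (wf)(\delta_z)=0\text{ for all words }w\text{ and all }z\in\R^n\big\}.
\]
This subspace is stable under all words. For matrices, membership is meant entrywise.

Each $X^{F,j}$ is a derivation, and $\cA^F(fg)=f\cA^Fg+g\cA^Ff+\sum_jX^{F,j}f\,X^{F,j}g$. Hence $w(\hx_1f)-\hx_1wf$ is a combination, with coefficients in $\cP$, of terms $w'f$ with $w'$ of smaller degree. Suppose that $\hx_1f\in\cI$. Induction on the degree gives $z_1(wf)(\delta_z)=0$, and hence $(wf)(\delta_z)=0$, because this is a polynomial in $z$. So $f\in\cI$. It follows that, for $f_v=\sum_\gamma v^\gamma f_\gamma\in\cP[v]$,
\begin{equation}\label{sat}
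f_{F\hx}\in\cI\ \text{ for all }F\quad\Longrightarrow\quad f_v\in\cI\ \text{ for all }v\in\R^m .
\end{equation}
Indeed, the choices $F\hx=\hx_1v$ give $\hx_1^{|\gamma|}f_\gamma\in\cI$ for each $\gamma$. In particular, $\cI$ is stable under every $\cA_v$.

For a policy with consecutive constant values $\bp_i$ of durations $t_i$, the formal expectation at the end is $(e^{t_1\cA^{\bp_1}}e^{t_2\cA^{\bp_2}}\cdots f)(\delta_{\epsilon\xi},\epsilon)$. Take
\[
\bp_i=(F_i,0,\beta_i)\quad(i\le N),\qquad\bp_{N+1}=(F,\lambda\theta,0),\qquad\bp_{N+2}=0,
\]
with $\theta$ a constant vector. Differentiate the identity $\Psi=0$ at zero durations, once in each of $t_1,\dots,t_{N+1}$ and $l$ times in $t_{N+2}$. Let $\partial_\theta$ denote the derivative in $v$ in the direction $\theta$. Then
\[
\big(\cA^{\bp_1}\cdots\cA^{\bp_N}(\zeta g)\big)(\delta_{\epsilon\xi},\epsilon)=0,\qquad\text{where } g=\big(\partial_\theta\cA_v\cA_0^l\psi_0\big)\big|_{v=F\hx}.
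\]
Since $\cA^{\bp_i}(\zeta g)=\zeta(\cA^{F_i}+\sum_j\beta_{ij}X^{F_i,j})g$ and the $\beta_i$ are arbitrary, $g\in\cI$. Ending instead with $\bp_{N+1}$, and letting $t_{N+1}\to0$, gives $(\partial_\theta\psi_v)|_{v=F\hx}\in\cI$. By \eqref{sat},
\[
\psi_v-\psi_0\in\cI,\qquad(\cA_v-\cA_0)\cA_0^l\psi_0\in\cI\qquad\text{for all }v\text{ and }l .
\]
As $\cI$ is stable under every $\cA_v$, induction gives $\cA_{v_1}\cdots\cA_{v_l}\psi_v-\cA_0^l\psi_0\in\cI$. Expanding the exponentials now proves \eqref{nodual}.

\medskip\noindent\textbf{Step 2.} We prove (N1). For a step control $u$, put $\bar\Sigma=\E[ee^\top|W_2]$. Then $\bar\Sigma(0)=0$ and
\begin{equation}\label{Sbar}
d\bar\Sigma=\Big(\cL^*\bar\Sigma+\sum_iC_{1i}\bar\Sigma C_{1i}^\top+\sum_i\eta_i\eta_i^\top\Big)dt+(C_2\bar\Sigma+\bar\Sigma C_2^\top)dW_2 .
\end{equation}
The pair $(\bx,\bar\Sigma)$ is the conditional mean and covariance when $H=0$. So the coefficient of $\epsilon^3$ in \eqref{nodual} says that
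\[
\Xi(t)=\E\big[(C_2\bx+D_2u)\odot\bar\Sigma h^\top\big](t)
\]
does not depend on the step control.

Suppose that $h\cE\ne0$. By Lemma \ref{lem:span}, there are $x_0$, a step control $u$ and $r<T$ such that $\Sigma_*=\E\bar\Sigma(r)$ satisfies $\Sigma_*h^\top\ne0$. Changing the control just after $r$ by $v$ changes $\Xi(r+)$ by $D_2v\odot\Sigma_*h^\top$. Hence $D_2=0$.

Let $U_\tau(y,Z)$ be the value of $\Xi(\tau)$ under zero control, when $(\bx,\bar\Sigma)$ starts from $(y,Z)$. Since \eqref{Sbar} is affine in $\bar\Sigma$,
\[
U_\tau(y,Z)=U_\tau(y,0)+\ell_\tau(y,Z),\qquad\ell_\tau(y,Z)=\E\big[C_2\bx_y(\tau)\odot\bar\Sigma_Z(\tau)h^\top\big].
\]
Here $\bx_y$ starts from $y$, and $\bar\Sigma_Z$ starts from $Z$ and solves \eqref{Sbar} with $\eta_i=0$. The map $\ell_\tau$ is bilinear.

Use the control $u$ until $r$, then $v$ for a time $\sigma$, then zero for a time $\tau<T-r$. Subtract the case $v=0$ and differentiate at $\sigma=0$. Since $D_2=0$, It\^o's formula gives
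\[
\E g_\tau(\bx(r))+\ell_\tau(Bv,\Sigma_*)=0,
\]
where
\[
g_\tau(y)=\nabla_yU_\tau(y,0)Bv+\sum_i\ell_\tau\big(y,\ C_{1i}y\odot D_{1i}v+D_{1i}vv^\top D_{1i}^\top\big).
\]
The same computation with $r=0$ and arbitrary $x_0$ gives $g_\tau\equiv0$. Hence $\ell_\tau(Bv,\Sigma_*)=0$.

Suppose that $l$ is the least index with $C_2A^lB\ne0$. By Gronwall's inequality, $\bx_{Bv}(\tau)-e^{A\tau}Bv=O(\tau^{l+1/2})$ in $L^2$. Dividing $\ell_\tau(Bv,\Sigma_*)$ by $\tau^l$ and letting $\tau\to0$ gives $C_2A^lBv\odot\Sigma_*h^\top=0$ for every $v$, a contradiction. So $C_2A^lB=0$ for all $l$. Together with $D_2=0$, this gives $C_2\cR=0$.

\medskip\noindent\textbf{Step 3.} We prove (N2). Take $x_0=0$ and $u=\epsilon\theta$, with $\theta$ a step function. Then $\psi^\circ=0$, so \eqref{nodual} and Lemma \ref{lem:exp} give $\E\psi(t)=O(\epsilon^5)$. By Lemma \ref{lem:red}(i), the process $\he=\hx-\bx^u=\E[e^u|\cG_t]$ satisfies
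\[
d\he=A\he\,dt+C_2\he\,d\nu_1+\Sigma H^\top d\nu,\qquad\frac{d}{dt}\E[\he\he^\top]=\cL^*\E[\he\he^\top]+\E\psi .
\]
The second equation gives $\E|\he|^2=O(\epsilon^5)$. The first then gives $\E\int_0^T|\Sigma H^\top|^2dt=O(\epsilon^5)$. On the other hand,
\[
\E\Sigma=\E[e^ue^{u\top}]-\E[\he\he^\top]=\epsilon^2\E[e^\theta e^{\theta\top}]+O(\epsilon^5).
\]
Hence $\E[e^\theta e^{\theta\top}]H^\top=0$, that is, $He^\theta\equiv0$. Lemma \ref{lem:span} gives $H\cE_c=0$.
\end{proof}

The expansion involves only moments, and moments need not determine the laws that occur here. For (N3) we therefore use an exact argument.

\begin{proposition}\label{prop:N3}
Suppose that (N1) and (N2) hold and (N3) fails. Then the weights for which Problem (O) is weakly closed-loop solvable on $[0,T]$ form a nowhere dense subset of $\mathcal W$.
\end{proposition}

\begin{proof}
Fix $x_0$, and let $\mathcal U$ be the space of square-integrable $\mathbb G^\circ$-progressive controls. By \eqref{struct} and \eqref{ehat}, $u\mapsto\E\psi$ is a continuous polynomial map of degree at most two from $\mathcal U$ to $L^1(0,T;\mathbb S^n)$. Its quadratic part $q(u,u)$ satisfies
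\begin{equation}\label{quad}
\frac{d}{dt}\E[\he^u\he^{u\top}]=\cL^*\E[\he^u\he^{u\top}]+q(u,u).
\end{equation}
We have $\E|\bx^u(t)+\he^u(t)|^2\le c\,\E\int_0^t|u|^2dr$. Hence, for bounded $\varTheta$, the equation $u=\varTheta(\hx^\circ+\bx^u+\he^u)$ has a unique solution $u^\varTheta\in\mathcal U$. Its Neumann series shows that $u^\varTheta$ is causal and entire in $\varTheta$.

For $w\in\mathcal U$, let $Z_w(\cdot;\varTheta)$ be the derivative of $\E\psi$ at $u^\varTheta$ in the direction $w$. If the problem is weakly closed-loop solvable on $[0,T]$, then $u^{\varTheta^*}$ minimizes $J$ on $\mathcal U$, by Proposition \ref{prop:only}, Theorem \ref{thm:open} and Lemma \ref{lem:red}(ii). Differentiating \eqref{id} gives $\int_0^T\langle\Delta,Z_w(t;\varTheta^*)\rangle dt=0$. By Lemma \ref{lem:weights}, it is enough to show that (N3) holds if $Z_w\equiv0$ for all $x_0$ and $w$.

In that case $2q(u^\varTheta,w)=Z_w(\cdot;\varTheta)-Z_w(\cdot;0)=0$. Take $w=u^\varTheta$. By \eqref{quad}, $u^\varTheta$ lies in the closed subspace $\mathcal U_0=\{u\in\mathcal U:\he^u\equiv0\}$. So does $\varTheta\hx^\circ=\lim_{\lambda\to0}u^{\lambda\varTheta}/\lambda$.

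If $u\in\mathcal U_0$ vanishes before $r$ and $\chi$ is a bounded $\cG_r^\circ$-measurable scalar, then $\chi u\in\mathcal U_0$. By approximation with simple processes, $\varTheta\hx^\circ\in\mathcal U_0$ for every bounded $\mathbb G^\circ$-progressive $\varTheta$. Let $\theta$ be a step function with $|\theta|\le1$. Taking $\varTheta=\theta\hx^{\circ\top}/(|\hx^\circ|^2+\lambda)$ and letting $\lambda\downarrow0$ gives $\theta\mathbf 1_{\{\hx^\circ\ne0\}}\in\mathcal U_0$.

It remains to remove the indicator. For $x_0\ne0$, the inequalities of Markov and Jensen give
\[
\mathbb P(\hx^\circ(t)=0)\le|x_0|^{-6}\,\E|x^\circ(t)-x_0|^6\le ct^3,
\]
with $c$ independent of $x_0$. If $\theta$ is supported in $[0,\sigma]$, then $\theta\mathbf 1_{\{\hx^\circ=0\}}$ has norm at most $c\sigma^2$ in $\mathcal U$. Hence
\begin{equation}\label{small}
\|\he^\theta(t)\|_{L^2}\le c\sigma^2,\qquad t\le T,
\end{equation}
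uniformly in $x_0\neq0$. For $x_0=0$ we have $Y^\circ=V$, so $\he^\theta=0$ by Lemma \ref{lem:span}.

Now let $\theta$ be supported in $[r,r+\sigma]$. By the Markov property and time invariance, $\E[e^\theta(t)|\mathcal F_r\vee\cG_t^\circ]$ is the quantity in \eqref{small} for the system started from $x^\circ(r)$. It obeys the same bound, and so does its projection $\he^\theta(t)$. A general $\theta$ is the sum of $N$ such pieces with $\sigma=T/N$. Thus $\|\he^\theta(t)\|_{L^2}\le c/N$ for every $N$, which proves (N3).
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For system \eqref{system}, the following statements are equivalent.

(i) The system is neutral.

(ii) Problem (O) is closed-loop solvable for all weights in $\mathcal W$.

(iii) The weights for which Problem (O) is weakly closed-loop solvable on $[0,T]$ are dense in some nonempty open subset of $\mathcal W$.

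\noindent In particular, if the system is not neutral, then for an open dense set of weights in $\mathcal W$ there is no optimal weak closed-loop strategy on $[0,T]$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:suff} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (N1) or (N2) fails. By Proposition \ref{prop:N12}, there are $\xi,\theta,\beta$ and a coefficient $Z(\cdot;\varTheta)$ of $\Psi(\cdot;\varTheta,\theta,\beta)$ that is not identically zero. This coefficient is causal and entire in $\varTheta$. Proposition \ref{prop:first} and Lemma \ref{lem:weights} show that (iii) fails. If only (N3) fails, apply Proposition \ref{prop:N3}.
\end{proof}

The last assertion remains true if only controls with offset $a=0$ are admitted. Sampled controls are of this kind. Under (N1) and (N2), so are the simple $\mathbb G^\circ$-adapted controls, by induction over their time grids, and these are dense in $\mathcal U$.

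\subsection{Explicit criteria}
Call the system \emph{observable} if $\ker H$ contains no nonzero subspace that is invariant under $A$, $C_2$ and all $C_{1i}$. This holds, for instance, if the pair $(H,A)$ is observable.

\begin{theorem}\label{thm:rank}
Suppose that $d=1$ or that the system is observable. Then the system is neutral if and only if one of the following conditions holds.
\begin{itemize}
\item[(a)] $H\cE=0$.
\item[(b)] $h\cE=0$, and $D_{1i}=0$, $C_{1i}\cR=0$ for all $i$.
\item[(c)] $D_2=0$, $C_2\cR=0$, and $D_{1i}=0$, $C_{1i}\cR=0$ for all $i$.
\end{itemize}
Each of these conditions is sufficient for neutrality for every system \eqref{system}.
\end{theorem}

\begin{proof}
In case (a), conditions (N1) and (N2) are clear. Moreover, $Y^\circ$ is a functional of $V$, so (N3) follows from Lemma \ref{lem:span}. Conditions (b) and (c) are the two ways in which (N1) can hold together with $\cE_c=0$. Then $e^u=0$, and the system is neutral.

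Conversely, let the system be neutral. If it is observable, (N2) gives $\cE_c=0$, so (b) or (c) holds. It remains to prove (a) when $d=1$ and $\cE_c\ne0$. Write $C_1,D_1$ for $C_{11},D_{11}$. By Lemma \ref{lem:span}, there is a step control $u$ for which $\eta=C_1\bx^u+D_1u$ does not vanish a.e.

By (N3) and \eqref{ehat}, $\E[e^u(Hx^\circ)^\top|\cG_t^\circ]=0$ for a.e. $t$ and every initial state. Apply this with the initial state $\epsilon x_0$. For every bounded continuous functional $\phi$ of paths on $[0,t]$,
\[
\E\Big[e^u(t)\big(Hx^\circ(t)\big)^\top\phi\Big(V+\epsilon\int_0^\cdot Hx^\circ dr\Big)\Big]=0,
\]
where $x^\circ$ starts from $x_0$. Let $\epsilon\to0$ along a sequence. We obtain $\Pi H^\top=0$, where $\Pi=\E[e^ux^{\circ\top}|W_2]$. This process satisfies $\Pi(0)=0$ and
\begin{equation}\label{Pi}
d\Pi=\big(\cL^*\Pi+C_1\Pi C_1^\top+\eta\,\bx^{\circ\top}C_1^\top\big)dt+(C_2\Pi+\Pi C_2^\top)dW_2 .
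\end{equation}

Let $\mathcal K$ be the space of vectors $y$ with $\Pi y\equiv0$ for all $x_0$. It contains $\Ran H^\top$. For $y\in\mathcal K$, the diffusion coefficient of $\Pi y$ gives $C_2^\top y\in\mathcal K$. The drift then gives
\begin{equation}\label{drift}
\Pi A^\top y+C_1\Pi C_1^\top y+\eta\,\bx^{\circ\top}C_1^\top y=0 .
\end{equation}
Suppose that $C_1^\top y\ne0$. Let $\Pi_1,\dots,\Pi_n$ correspond to a basis of initial states. The corresponding vectors $\bx^\circ(t)$ form a basis for each $t$. So \eqref{drift} gives $|\eta|\le\kappa\sum_l|\Pi_l|$ for a continuous adapted process $\kappa$. By \eqref{Pi}, the drift and diffusion of $(\Pi_1,\dots,\Pi_n)$ are bounded by a continuous adapted process times $\sum_l|\Pi_l|$. Localization and Gronwall's inequality give $\Pi_l=0$. Then $\eta=0$, a contradiction.

Hence $C_1^\top y=0$, and \eqref{drift} gives $A^\top y\in\mathcal K$. Thus $\mathcal K^\perp$ is a subspace of $\ker H$ that contains $\Ran C_1$ and is invariant under $A,C_1,C_2$. Since $\Ran D_1\subseteq\cE_c$, we have $\cE\subseteq\mathcal K^\perp+\cE_c\subseteq\ker H$.
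\end{proof}

Theorem \ref{thm:main} varies time-dependent weights. The next result treats a fixed cost, and constant weights.

\begin{theorem}\label{thm:fixed}
(i) Suppose that $D_{1i}=0$ for all $i$, that $D_2=0$, and that $C_2=0$ or $h\cE=0$. Fix standard weights for which $\Delta(t)$ is positive definite for all $t<T$. If Problem (O) is weakly closed-loop solvable, then $H\cE_c=0$. If the system is also observable, the problem is (weakly) closed-loop solvable if and only if $C_{1i}\cR=0$ for all $i$.

(ii) Fix $T$ and $n,m,d,k\ge1$. For Lebesgue-almost all matrices in \eqref{system} and constant weights with $G>0$ and $\left(\begin{smallmatrix}Q&S^\top\\S&R\end{smallmatrix}\right)>0$, Problem (O) is not weakly closed-loop solvable.
\end{theorem}

\begin{proof}
(i) Here $\psi=\Sigma H^\top H\Sigma$ for every admissible control. Take $\beta=0$. The coefficient of $\epsilon^4$ in \eqref{first} says that
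\[
\E\int_s^T|\Delta^{1/2}\bar\Sigma H^\top|^2dt,
\]
computed for $x_0=\xi$ and $u=\varTheta^*\bx+\lambda\theta$, has zero derivative at $\lambda=0$. Let $\mathcal B(s,\xi)$ be its value at $\lambda=0$. Take $\theta=\sigma^{-1}v\mathbf 1_{[s,s+\sigma]}$ and let $\sigma\to0$. Since the control enters only the drift, the limit is $\nabla_\xi\mathcal B(s,\xi)Bv=0$. Hence $\mathcal B(s,Bv)=\mathcal B(s,0)=0$.

As $\Delta>0$, it follows that $He\equiv0$ when the linear system for $(\bx,e)$ with $u=\varTheta^*\bx$ starts from $(Bv,0)$, at any time $s$. For a step control $u$, the pair $(\bx^u,e^u)$ solves the same system with the extra drift $(B(u-\varTheta^*\bx^u),0)$. Variation of constants gives $He^u\equiv0$, and Lemma \ref{lem:span} gives $H\cE_c=0$. For an observable system this means $\cE_c=0$, that is, $C_{1i}\cR=0$ for all $i$. The converse follows from Theorems \ref{thm:rank} and \ref{thm:suff}.

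(ii) Consider $dx=u\,dt+x\,dW_{11}$ and $dY=x\,dt+dV$, with $Q=R=G=1$ and $S=0$. Then $\Delta>0$ on $[0,T)$ and $H\cE_c\ne0$. By the proof of (i), the coefficient of $\epsilon^4$ on the left side of \eqref{first} is nonzero for $\beta=0$ and some $s,\xi,\theta$. This remains true in higher dimensions if we pad the system matrices with zeros and take $Q,R,G$ to be identities.

For fixed $s,\xi,\theta$, this coefficient is a real analytic function of the constant data. The data range over a connected open set, so the zero set of the coefficient has measure zero. Proposition \ref{prop:first} completes the proof.
\end{proof}

\section{Illustrative examples}\label{sec:ex}
\noindent\textbf{Example 1.} Consider a homogeneous version of the state equation in \cite[Section 5]{LWXZ}:
\[
dx_1=(-x_1+u)dt+x_2\,dW_{11}+\sqrt2\,x_1dW_2,\qquad dx_2=0 .
\]
Both $\cR$ and $\cE$ are the $x_1$-axis, and $\cE_c=0$. Suppose first that the controller sees $Y_1=W_2$ and $dY_2=x_1dt+dV_2$. Then case (b) of Theorem \ref{thm:rank} applies, and $\varTheta^*\hx$ is optimal for every standard cost. Suppose instead that it sees only $dY=x_1dt+dW_2$. Then (N1) fails, and for an open dense set of weights in $\mathcal W$ there is no optimal weak closed-loop strategy on $[0,T]$.

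\medskip\noindent\textbf{Example 2.} Let
\[
dx_1=u\,dW_{11},\qquad dx_2=x_2\,dW_{11},\qquad dY=x_2dt+dV .
\]
Here $\cE_c$ is the $x_1$-axis and $\cE=\R^2$. Conditions (N1) and (N2) hold, so Problem (O) is open-loop solvable for all standard weights, by Theorem \ref{thm:open}. None of (a), (b), (c) holds. By Theorems \ref{thm:main} and \ref{thm:rank}, the problem is not weakly closed-loop solvable for an open dense set of weights in $\mathcal W$. So under partial observation the two notions differ already for standard costs, and even when the control has no effect on $Y$.

\medskip\noindent\textbf{Example 3.} Let $d=2$ and
\[
\begin{aligned}
dx_1&=u\,dt,&dx_2&=u\,dW_{11}+x_1dW_{12},&dx_3&=x_5\,dW_{11},\\
dx_4&=x_3dt-x_5\,dW_{12},&dx_5&=0,&dY&=x_4dt+dV .
\end{aligned}
\]
Both hidden noises act on the controlled part of the state, and both drive the sensor. None of (a), (b), (c) holds. However, (N1) and (N2) hold, since $C_2=0$, $D_2=0$ and $\cE_c$ is the $x_2$-axis. For a step control $u$ and $r\le t$,
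\[
\operatorname{Cov}\big(e_2^u(t),x_4^\circ(r)\big)=x_5\Big(\int_0^r(r-\tau)u(\tau)d\tau-\int_0^r\int_0^\tau u(\sigma)d\sigma\,d\tau\Big)=0 .
\]
The processes $e^u$ and $Y^\circ$ are jointly Gaussian, so (N3) holds. The system is neutral, and $\varTheta^*\hx$ is optimal for every standard cost. Thus the hypothesis of Theorem \ref{thm:rank} cannot be dropped.

\section{Conclusions and future works}\label{sec:con}
For the homogeneous time-invariant system \eqref{system}, closed-loop solvability for all standard costs is equivalent to neutrality. When a linear feedback of the conditional mean is optimal for a standard cost and all initial states, its gain is the partial information gain of \cite{LWXZ}.

Three questions remain. Firstly, for unobservable systems with $d\ge2$, we have not reduced (N3) to a finite algebraic test. Secondly, the dichotomy of Theorem \ref{thm:main} uses time-dependent weights; for constant weights we have only Theorem \ref{thm:fixed}. Thirdly, only one component of $V$ was allowed to drive the state, and a different criterion is needed when several do. For instance, take $dx=dW_1+uM\,dV$ and $dY=x\,dt+dV$ in $\R^2$, with $u$ scalar and $M$ the rotation by a right angle. The conditional covariance is a multiple of the identity that does not depend on the control, although the control multiplies a noise that the controller cannot recover.

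\end{document}
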